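# A Square-Root Law for Covert Quickest Detection of Rare Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor probes a channel to detect a change of state, and must hide its probing from an adversary. Lo and Bloch showed that, for a fixed geometric prior and under a surrogate covertness metric, covert probing gives no first-order improvement over simply waiting. We study rare changes under the relative entropy constraint itself, and find that probing then changes the order of the delay. Let $n$ be the mean time to change and $e^{-L}$ the allowed probability of false alarm. Waiting has delay about $nL$. We prove that the optimal covert delay has order $\sqrt n+\min\{L^2,nL\}$, however $n$ and $L$ grow. When $L=o(n^{1/4})$, it is asymptotic to $\kappa\sqrt{\chi_0n/(2\delta)}$, which does not depend on the false-alarm level. Here $\delta$ is the covertness budget, $\chi_0$ is a chi-square divergence of the adversary's channel, and $\kappa$ is an explicit ladder-height constant of the sensor's channel. The converses require that the adversary is told the changepoint or that probing cannot imitate the change. The order $\sqrt n$ needs neither condition, and the same exact constant gives the prior-free minimax delay.

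## I. Introduction

A transmitter that must escape notice can use only about $\sqrt n$ of $n$ channel uses [2]–[4]. Versions of this square-root law are known for active sensing [5], sequential testing and bandits [6], and the control of Markov decision processes [7].

Lo and Bloch [1] brought the question to quickest change detection. In their model, Alice learns about a change only by probing, and Eve watches for probes. They fix a geometric prior with parameter $\rho$ and replace Eve's relative entropy by an upper bound, the expected covertness budget (ECB). As the false-alarm level $\alpha$ vanishes, they obtain the optimal delay
$$\frac{L}{d}-\frac{D\sqrt\delta}{d^{3/2}\sqrt{\chi_1}}\sqrt L+O(1),\qquad L\triangleq|\ln\alpha|,\quad d\triangleq|\ln(1-\rho)|,$$
where $D$ and $\chi_1$ are channel constants. The leading term is the delay of a policy that never probes and stops at a fixed time.

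Put $n\triangleq1/\rho$. For large $n$, the second term above is small relative to the first only when $L\gg n$, that is, when $\alpha$ is exponentially small in the mean time to change. A monitoring system usually faces the opposite situation, with a very large $n$ and a moderate $L$. We ask how quickly a rare change can be detected covertly.

Other work on covertness and change detection hides a transmission or an attack from a change detector [8], [9]. Closer to our problem is detection with costly observations. Banerjee and Veeravalli [10], [11] alternate sequential tests with sleep periods, and prove optimality as the false-alarm level vanishes at a fixed observation cost. Chandar and Tchamkerten [12] find the order of the sampling rate needed for transient changes, using confirmation phases of increasing rate. Parmigiani [13] studies schedules of fallible inspections, and Cao [14] obtains a waiting term inversely proportional to the label budget in risk monitoring. These problems constrain the number of observations. Eve's relative entropy also depends on their timing and on how they cluster under feedback.

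Our scheme takes its test-and-sleep structure from [10], its accelerating confirmation from [12], and its random pulse positions from [15]. Hiding a burst by randomizing its time goes back to [16]; see also [17]. The potential function in our converse is the integral of an optimal stopping value of the kind found by Darling, Liggett and Taylor [18].

The result can be understood as follows. Alice can afford about $\sqrt n$ probes before the change, so a time of order $\sqrt n$ passes before she notices it. She then needs about $L/D$ probes to confirm it, and hiding those takes a time of order $L^2$. Waiting is competitive only when $L^2$ exceeds $nL$.

We make three contributions. First, we determine the order of the optimal delay for all joint scalings of $n$ and $L$, under the relative entropy constraint and over all closed-loop policies. There are transitions at $L\asymp n^{1/4}$ and $L\asymp n$.

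Second, below the first transition we find the exact constant, both for the Bayesian problem and for a minimax version. Policies with a constant sensing probability, which are optimal in the regime of [1], lose a factor of order $L$ here.

Third, between the transitions we find the constant within a factor $9/4$ for every $\delta$, and exactly as $\delta\to0$.

Sections II and III give the notation and the model. Section IV analyzes the covertness constraint, and Section V states the main theorems. Sections VI and VII prove the converse and achievability parts. Section VIII evaluates an example.

## II. Notation

We write $\mathbb D(\cdot\|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, $\mathbb I\{\cdot\}$ for an indicator, and $x^+\triangleq\max\{x,0\}$. Logarithms are natural. The letter $C$ denotes constants that depend only on the channel. Limits are taken along an arbitrary sequence with $n\to\infty$ and $L\to\infty$. The channel, $\delta$, and any parameter described as fixed do not vary along the sequence.

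Besides the chain rule and Pinsker's inequality, we use two standard facts [20]. For a bounded function $f$ and an event $E$,
$$\mathbb E_P f\le\mathbb D(P\|Q)+\ln\mathbb E_Qe^f,\tag{1}$$
$$P(E)\ln\frac1{Q(E)}\le\mathbb D(P\|Q)+\ln2.\tag{2}$$

## III. System Model

We use the model of [1], with finite output alphabets. In slot $t$, Alice sends $X_t\in\{0,1\}$, where $1$ is a probe. A memoryless channel $W_{Y,Z|X,\theta}$ gives $Y_t$ to Alice and $Z_t$ to Eve. The two outputs may be dependent, and their marginal laws are $P^x_\theta$ and $Q^x_\theta$. The state is $\theta_t=\mathbb I\{t>\Gamma\}$, where $\Gamma$ has the prior $\pi_k=\rho(1-\rho)^{k-1}$, $k\ge1$, of mean $n$.

As in [1], we assume
$$P^0_1=P^0_0,\qquad 0<D\triangleq\mathbb D(P^1_1\|P^1_0)<\infty,\qquad Q^1_\theta\ll Q^0_\theta,\qquad Q^1_\theta\ne Q^0_\theta .$$
Let $\xi_\theta\triangleq Q^1_\theta/Q^0_\theta-1$ on the support of $Q^0_\theta$, and $\xi_\theta\triangleq0$ elsewhere. Then
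$$\chi_\theta\triangleq\mathbb E_{Q^0_\theta}[\xi_\theta^2]>0,\qquad \mathbb E_{Q^x_\theta}[\xi_\theta]=x\chi_\theta .$$

Let $\mathcal F_t$ be generated by $(X^{t-1},Y^{t-1})$ and Alice's private randomness. A policy $\Pi$ consists of $\mathcal F_t$-measurable inputs $X_t$ and a stopping time $\tau$, with $X_t=0$ for $t\ge\tau$. Our converses cover this whole class.

In our schemes, the stopping decision depends only on past inputs and outputs. They can therefore be put in the form used in [1], by taking the sensing probability to be the conditional probability of a probe given $(X^{t-1},Y^{t-1})$.

We write $\mathbb P_k$ for the law given $\Gamma=k$, $\mathbb P_\infty$ for the law with no change, and $\mathbb P=\sum_k\pi_k\mathbb P_k$. A superscript $0$ refers to the innocent policy, which never probes. Define
$$\mathrm{ADD}\triangleq\mathbb E(\tau-\Gamma)^+,\qquad \mathrm{PFA}\triangleq\mathbb P\{\tau<\Gamma\},$$
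$$A_t\triangleq\sum_{s\le t}X_s,\qquad \ell_t\triangleq\frac{P_1^{X_t}(Y_t)}{P_0^{X_t}(Y_t)}.$$
Since $\mathbb P_k$ and $\mathbb P_\infty$ agree on the first $k$ slots,
$$\mathrm{PFA}=\mathbb E_\infty e^{-d\tau},\qquad \mathbb P\{\tau\le\Gamma\}=\mathrm{PFA}/(1-\rho).\tag{3}$$

## IV. Covertness Constraint Analysis

**Definition IV.1.** For $\boldsymbol Z=(Z_t)_{t\ge1}$, let
$$\mathrm{KL}\triangleq\mathbb D(\mathbb P_{\boldsymbol Z}\|\mathbb P^0_{\boldsymbol Z}),\qquad \mathrm{KL}_k\triangleq\mathbb D(\mathbb P_{\boldsymbol Z|\Gamma=k}\|\mathbb P^0_{\boldsymbol Z|\Gamma=k}),\qquad \mathrm{KL}^+\triangleq\sum_k\pi_k\mathrm{KL}_k .$$

The quantity $\mathrm{KL}$ is the one that the ECB was designed to control. The quantity $\mathrm{KL}^+$ is its counterpart for an Eve who is told $\Gamma$. The analysis in [1, Sec. IV] gives $\mathrm{KL}\le\mathrm{KL}^+\le\mathrm{ECB}$.

The following condition says that probing before the change cannot imitate silence after it:
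$$Q^0_1\text{ is not a convex combination of }Q^0_0\text{ and }Q^1_0.\tag{V}$$
Under (V), Eve can find the changepoint herself.

**Lemma IV.2 (Locating the Change).** *Assume (V), and consider policies with $\mathrm{KL}\le\delta$. There is an estimator $\hat\Gamma(\boldsymbol Z)$ such that $\Gamma\le\hat\Gamma\le\Gamma+\ln^2n$ with probability tending to one, under both $\mathbb P$ and $\mathbb P^0$.*

*Proof.* By separation, some function has negative mean under $Q_0^0$ and $Q_0^1$ and positive mean under $Q_1^0$. A small positive multiple $g$ of it satisfies $\mathbb E_{Q^x_0}e^g\le1$ for $x=0,1$. Let $\hat\Gamma$ be the CUSUM time, namely the first $t$ such that $\sum_{s=j}^tg(Z_s)\ge2\ln n$ for some $j\le t$.

Before the change, the exponential of each such sum is a supermartingale under every policy. Ville's inequality and a union bound over $j$ give $\mathbb P\{\hat\Gamma\le\Gamma\}\le\mathbb E[\Gamma]n^{-2}\to0$.

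Let $r=\lfloor\ln^2n\rfloor$. The probability that slots $\Gamma+1,\dots,\Gamma+r$ contain no probe and that $\hat\Gamma>\Gamma+r$ is at most
$$(Q^0_1)^{\otimes r}\Big\{\sum_{s\le r}g(Z_s)<2\ln n\Big\}\to0 .$$
This settles the claim under $\mathbb P^0$. It remains to show that, under $\mathbb P$, these slots contain a probe with vanishing probability.

Let $T_1<T_2<\cdots$ be the probing times and $b=\lceil n^{2/3}\rceil$. Because $P^0_1=P^0_0$, Alice's decisions have the same law under $\mathbb P_k$ and $\mathbb P_\infty$, up to and including her first decision to probe after slot $k$. Hence
$$\mathbb P\{A_\Gamma<b,\ A_{\Gamma+r}>A_\Gamma\}\le\sum_{i\le b}\sum_k\pi_k\mathbb P_\infty\{k<T_i\le k+r\}\le\frac{br}n\to0 .$$

Finally, let $S_t=\sum_{s\le t}\xi_0(Z_s)$. Given $\Gamma$, the process $S_t-\chi_0A_t$, $t\le\Gamma$, is a martingale with bounded increments. By Doob's inequality, its maximal absolute value has second moment $O(n)$. The event $E=\{\sup_{t\le\hat\Gamma}S_t\ge\chi_0b/2\}$ therefore satisfies $\mathbb P^0(E)\to0$. It depends only on $\boldsymbol Z$, so (2) gives $\mathbb P(E)\to0$. Thus
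$$\mathbb P\{A_\Gamma\ge b\}\le\mathbb P(E)+\mathbb P\{\hat\Gamma\le\Gamma\}+O(n/b^2)\to0.\qquad\blacksquare$$

Our Bayesian converses use the hypothesis
$$\mathrm{KL}^+\le\delta,\qquad\text{or}\qquad \mathrm{KL}\le\delta\text{ and (V) holds.}\tag{H}$$
Put $\beta_\theta\triangleq\sqrt{2\delta/\chi_\theta}$.

**Lemma IV.3 (Probing Budgets).** *Under (H), for every fixed $M>0$ and every sequence $T\ge n^{1/3}$,*
$$\limsup\mathbb E\min\Big\{\frac{A_\Gamma}{\sqrt n},M\Big\}\le\beta_0,\tag{4}$$
$$\limsup\mathbb E\min\Big\{\frac1{\sqrt T}\sum_{t>\Gamma}\Big(1-\frac{t-\Gamma}T\Big)^+X_t,\ M\Big\}\le\frac{\beta_1}{\sqrt3}.\tag{5}$$
*Inequality (4) also holds when $\Gamma\equiv n$ and $\mathrm{KL}_n\le\delta$.*

*Proof.* Each statistic has the form $G=\sum_tg_tX_t$. The weights $g_t=g_t(\Gamma)\ge0$ are supported on slots of a single state $\theta$, and are at most $n^{-1/6}$. Also $\mathbb E\sum_tg_t^2\to\sigma^2$, where $\sigma^2=1$ in (4) and $\sigma^2=1/3$ in (5), and $\mathbb E(\sum_tg_t^2)^2$ is bounded.

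Fix $x>0$ and let
$$F=\sum_t\ln\big(1+xg_t\xi_\theta(Z_t)\big).$$
Then $\mathbb E^0e^F=1$. Given $\Gamma$, the past and $X_t$, the $t$-th term has mean
$$\chi_\theta xg_tX_t(1+O(g_t))-\tfrac12\chi_\theta x^2g_t^2(1+O(g_t))$$
and variance $O(g_t^2)$. Hence $F\ge(1-o(1))\chi_\theta xG+R$, where $\mathbb ER\to-\chi_\theta x^2\sigma^2/2$ and $\mathbb ER^2=O(1)$.

Fix $M'\ge2\chi_\theta xM$, and let $[F]$ be $F$ clipped to $[-M',M']$. We use
$$\min\{a+b,M'\}\ge\min\{a,M'/2\}+\min\{b,M'/2\},\qquad \mathbb E(R-M'/2)^+\le2\,\mathbb ER^2/M'.$$
These give
$$\mathbb E[F]\ge\chi_\theta x\,\mathbb E\min\{G,M\}-\tfrac12\chi_\theta x^2\sigma^2-O(1/M')-o(1).$$
Also $\mathbb E^0e^{[F]}\le1+e^{-M'}$. If $\mathrm{KL}^+\le\delta$, applying (1) to the laws of $(\Gamma,\boldsymbol Z)$ gives $\mathbb E[F]\le\delta+e^{-M'}$.

If instead $\mathrm{KL}\le\delta$ and (V) holds, define $\hat F$ using the weights $g_t(\hat\Gamma)$, with $\hat F=0$ when $\hat\Gamma=\infty$. On the event of Lemma IV.2,
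$$\sum_t|g_t(\hat\Gamma)-g_t(\Gamma)|\le2n^{-1/6}\ln^2n .$$
So $[\hat F]-[F]\to0$ in probability under both $\mathbb P$ and $\mathbb P^0$. These variables are bounded, and applying (1) to $[\hat F]$ gives $\mathbb E[F]\le\delta+e^{-M'}+o(1)$.

Letting $n\to\infty$ and then $M'\to\infty$ yields
$$\limsup\mathbb E\min\{G,M\}\le\frac{\delta}{\chi_\theta x}+\frac{x\sigma^2}2 .$$
At $x=\beta_\theta/\sigma$, the right side equals $\sigma\beta_\theta$. $\blacksquare$

For achievability we need the cost of one hidden probe. A *cell* is an interval of slots. A *pulse* is a single probe at a uniformly chosen slot of a cell.

**Lemma IV.4 (Cost of a Pulse).** *Fix $\Gamma$ and a cell of $w$ slots. Let $Q$ be the innocent law of Eve's outputs in the cell.*

*(a) If a pulse is sent with probability $u$, the relative entropy of these outputs from $Q$ is at most $Cu^2/w$. If all slots have state $\theta$, it is at most both $\chi_\theta u^2/w$ and*
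$$\Big(1+\frac{Cu}{\sqrt w}\Big)\frac{\chi_\theta u^2}{2w}.$$

*(b) If a pulse is sent and $Y$ is Alice's output at the probe, the relative entropy conditional on $Y$, averaged over $Y$, is at most $C/w$.*

*Proof.* In (a), the density with respect to $Q$ is $1+u\bar\xi$, where $\bar\xi=w^{-1}\sum_t\xi_{\theta_t}(Z_t)$. The summands are independent, bounded and centered under $Q$. Thus $\mathbb E_Q\bar\xi^2=w^{-2}\sum_t\chi_{\theta_t}$ and $\mathbb E_Q|\bar\xi|^3\le Cw^{-3/2}$. The claims follow from
$$(1+x)\ln(1+x)\le x+\min\{x^2,\ x^2/2+|x|^3\},\qquad x\ge-1.$$

In (b), let $p(y)$ be the law of $Y$. The conditional law of the position satisfies $p(t|y)\le1/(wp(y))$. Given $Y=y$, the density is $1+\sum_tp(t|y)\zeta_{t,y}(Z_t)$, where the functions $\zeta_{t,y}$ are bounded and centered under $Q$. Its chi-square divergence is at most $C\sum_tp(t|y)^2\le C/(wp(y))$. Averaging over the finite alphabet of $Y$ proves (b). $\blacksquare$

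## V. Optimal Delay and Main Results

Let $\mathrm{ADD}^\star$ be the infimum of $\mathrm{ADD}$ subject to $\mathrm{PFA}\le\alpha$ and $\mathrm{KL}\le\delta$. Define $\mathrm{ADD}^+$ in the same way with $\mathrm{KL}^+\le\delta$. Stopping at time $\lceil L/d\rceil$ without probing is feasible, so
$$\mathrm{ADD}^\star\le\mathrm{ADD}^+\le nL+1.\tag{6}$$

**Definition V.1.** Under $\mathsf P_\theta$, let $Y_1,Y_2,\dots$ be i.i.d. with law $P^1_\theta$. Let
$$\Lambda_i\triangleq\prod_{j\le i}\frac{P^1_1(Y_j)}{P^1_0(Y_j)},\qquad \Lambda_0\triangleq1,\qquad N\triangleq\inf\{i\ge1:\Lambda_i<1\}.$$
Define
$$\nu\triangleq\mathsf E_0N,\qquad\gamma_1\triangleq\mathsf E_0[1-\Lambda_N],\qquad\gamma_2\triangleq\mathsf E_0[1-\Lambda_N^2],\qquad \kappa\triangleq\frac{\nu\gamma_2}{2\gamma_1^2}.$$

With $\lambda\triangleq\mathsf E_0\sqrt{\Lambda_1}<1$, we have $\mathsf P_0\{N>i\}\le\mathsf E_0\sqrt{\Lambda_i}=\lambda^i$. All four constants are therefore finite and positive.

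**Theorem V.2 (Covert Detection of Rare Changes).** *Fix $\delta>0$, and let $n\to\infty$ and $L\to\infty$. On every channel,*
$$\mathrm{ADD}^+=\Theta\big(\sqrt n+\min\{L^2,nL\}\big).\tag{7}$$
*More precisely:*

*(a) If $L=o(n^{1/4})$, then*
$$\mathrm{ADD}^+\sim\kappa\sqrt{\frac{\chi_0\,n}{2\delta}}.$$

*(b) If $n^{1/4}\ll L\ll n$, every limit point of $\mathrm{ADD}^+\big/\frac{\chi_1L^2}{2\delta D^2}$ lies between $\frac49$ and $\min\{1,\frac49+C\delta^{1/3}\}$.*

*(c) If $L\gg n$, then $\mathrm{ADD}^+\sim nL$.*

*Under (V), all these statements hold for $\mathrm{ADD}^\star$. Without (V), it remains true that $\mathrm{ADD}^\star=\Theta(\sqrt n)$ whenever $L=O(n^{1/4})$.*

For the prior-free problem, let $n$ be an integer horizon. Let $\mathrm{WDD}^\star$ be the infimum of the worst-case delay $\max_{k\le n}\mathbb E_k(\tau-k)^+$, subject to $\mathbb P_\infty\{\tau\le n\}\le\alpha$ and $\max_{k\le n}\mathrm{KL}_k\le\delta$.

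**Theorem V.3 (Minimax Delay).** *On every channel, if $L\to\infty$ and $L=o(n^{1/4})$, then*
$$\mathrm{WDD}^\star\sim\kappa\sqrt{\frac{\chi_0\,n}{2\delta}}.$$

**Remark V.4.** We do not determine the constant in (b) for a fixed $\delta$, or the constants at the two transitions. When (V) fails, we do not determine the constant for $\mathrm{ADD}^\star$, nor its order for $L\gg n^{1/4}$.

## VI. Converse

### A. The Time Needed to Notice the Change

Let $\underline\Lambda\triangleq\inf_{i\ge0}\Lambda_i$, and define
$$v(r)\triangleq\mathsf E_1(1-r\underline\Lambda)^+,\qquad V(r)\triangleq\int_0^rv(s)\,ds,\qquad\mu\triangleq\frac{\gamma_1}{\gamma_2},\qquad c\triangleq\frac{\gamma_1}{2\nu}.$$
Note that $4\mu c=1/\kappa$.

**Lemma VI.1 (Potential).** *The function $v$ is nonincreasing, and for all $r\ge0$,*
$$v(r)\ge1-\mu r,\qquad V(r)\le2\sqrt r,\qquad \mathsf E_0V(r\Lambda_1)\ge V(r)-c .$$

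*Proof.* By change of measure, $\mathsf P_1\{N=\infty\}=\gamma_1$ and $\mathsf E_1[\Lambda_N;N<\infty]=1-\gamma_2$. Restarting the walk at time $N$ gives
$$\mathsf E_1\underline\Lambda=\gamma_1+(1-\gamma_2)\,\mathsf E_1\underline\Lambda ,$$
so $\mathsf E_1\underline\Lambda=\mu$. Thus $v(r)\ge1-\mu r$, with equality on $[0,1]$.

Since $1/\Lambda_i$ is a $\mathsf P_1$-supermartingale,
$$v(r)\le\mathsf P_1\{\underline\Lambda<1/r\}\le\min\{1,1/r\}\le r^{-1/2}.$$
Integrating gives the second bound.

Let $\Lambda'=\inf_{i\ge1}\Lambda_i$, so that $\underline\Lambda=\min\{1,\Lambda'\}$. We have
$$\mathsf E_0V(r\Lambda_1)=\int_0^r\mathsf E_0[\Lambda_1v(s\Lambda_1)]\,ds=\int_0^r\mathsf E_1(1-s\Lambda')^+\,ds .$$
Therefore
$$V(r)-\mathsf E_0V(r\Lambda_1)=\int_0^r\mathsf E_1\big[(1-s\min\{1,\Lambda'\})^+-(1-s\Lambda')^+\big]\,ds .$$
The integrand is nonnegative and vanishes for $s\ge1$. The left side is thus nondecreasing in $r$, and equals a constant $c'$ for $r\ge1$.

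It follows that $V(\Lambda_{i\wedge N})+c'(i\wedge N)$ is a $\mathsf P_0$-martingale. Moreover $\mathsf E_0[V(\Lambda_i);N>i]\le2\lambda^i\to0$. Using $V(r)=r-\mu r^2/2$ on $[0,1]$, we get
$$c'\nu=V(1)-\mathsf E_0V(\Lambda_N)=\gamma_1-\mu\gamma_2/2=\gamma_1/2 .$$
Hence $c'=c$. $\blacksquare$

**Lemma VI.2 (Non-Asymptotic Probing–Delay Bound).** *For any nonincreasing prior $\pi$ on the positive integers, any policy, and any $a>0$,*
$$\frac\mu a\,\mathrm{ADD}+ca\sum_t\pi_t\,\mathbb E_\infty X_t\ \ge\ \mathbb P\{\tau>\Gamma\}-6\sqrt{a\pi_1}.$$

*Proof.* Let $u_1=0$ and $u_{t+1}=\ell_tu_t+\pi_t$. Then $u_t$ is the density of $\mathbb P(\,\cdot\cap\{\Gamma<t\})$ with respect to $\mathbb P_\infty$ on $\mathcal F_t$. Consequently
$$\mathrm{ADD}=\sum_t\mathbb E_\infty[u_{t+1};\tau>t],\qquad\mathbb P\{\tau>\Gamma\}=\sum_t\pi_t\,\mathbb P_\infty\{\tau>t\}.$$
Also $u_t-\sum_{k<t}\pi_k$ is a centered $\mathbb P_\infty$-martingale. So $\mathbb E_\infty u_\sigma\le1$ for every bounded stopping time $\sigma$.

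Put $\Phi(u,s)=asV(u/(as))$ for $s>0$, and $\Phi(u,0)=0$. By Lemma VI.1,
$$\Phi\le2\sqrt{asu},\qquad\partial_u\Phi=v\Big(\frac u{as}\Big),\qquad\partial_s\Phi\le aV\Big(\frac u{as}\Big)\le2\sqrt{au/s}.$$
The following three inequalities then hold, trivially so when $\pi_t=0$:
$$\begin{aligned}
\mathbb E_\infty[\Phi(\ell_tu_t,\pi_t)\mid\mathcal F_t]-\Phi(u_t,\pi_t)&\ge-ca\pi_tX_t,\\
\Phi(u_{t+1},\pi_t)-\Phi(\ell_tu_t,\pi_t)&\ge\pi_t-\mu u_{t+1}/a,\\
\Phi(u_{t+1},\pi_{t+1})-\Phi(u_{t+1},\pi_t)&\ge-4\sqrt{au_{t+1}}\,\big(\sqrt{\pi_t}-\sqrt{\pi_{t+1}}\big).
\end{aligned}$$
The first is the last bound of Lemma VI.1. The second uses that $v$ is nonincreasing and that $v(r)\ge1-\mu r$. The third integrates the bound on $\partial_s\Phi$.

Multiply each inequality by $\mathbb I\{\tau>t\}$, take expectations, and sum over $t\le t_0$. With $\sigma=\min\{\tau,t_0+1\}$, the left sides telescope to $\mathbb E_\infty\Phi(u_\sigma,\pi_\sigma)\le2\sqrt{a\pi_1}$. The third line contributes at least $-4\sqrt{a\pi_1}$ to the right side. Letting $t_0\to\infty$ finishes the proof. $\blacksquare$

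**Theorem VI.3 (Search Converse).** *Under (H), policies with $\mathrm{PFA}\to0$ satisfy $\liminf\mathrm{ADD}/\sqrt n\ge\kappa/\beta_0$. Likewise, $\liminf\mathrm{WDD}^\star/\sqrt n\ge\kappa/\beta_0$. On every channel, $\liminf\mathrm{ADD}^\star/\sqrt n>0$.*

*Proof.* **Step 1: Truncation.** We treat two cases together.

- The prior is geometric, and $A$ denotes $A_\Gamma$ under $\mathbb P$.
- The prior is uniform on $\{1,\dots,n\}$, and $A$ denotes $A_n$ under $\mathbb P_\infty$.

In both cases $\pi_1=1/n$ and $\sum_t\pi_t\mathbb E_\infty X_t=\mathbb EA/n$. Suppose that $\mathbb P\{\tau\le\Gamma\}\to0$, and fix $M,y>0$.

Modify the policy so that it stops, at the latest, just after probe number $\lceil M\sqrt n\rceil$. This does not increase the delay. It raises $\mathbb P\{\tau\le\Gamma\}$ by at most $\Pr\{A\ge M\sqrt n\}$. Applying Lemma VI.2 with $a=y\sqrt n$ to the modified policy shows that the original one satisfies
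$$\frac{\mu\,\mathrm{ADD}}{y\sqrt n}+cy\,\mathbb E\min\Big\{\frac A{\sqrt n},M\Big\}+\Pr\{A\ge M\sqrt n\}\ge1-o(1).\tag{8}$$

**Step 2: The constant.** In the Bayesian problem, (3) gives $\mathbb P\{\tau\le\Gamma\}\to0$. By (4), the last two terms on the left of (8) sum to at most $cy\beta_0+\beta_0/M+o(1)$. Take $y=1/(2c\beta_0)$ and let $M\to\infty$. Then
$$\liminf\frac{\mathrm{ADD}}{\sqrt n}\ge\frac1{4\mu c\beta_0}=\frac\kappa{\beta_0}.$$
In the minimax problem, use the uniform prior, for which $\mathbb P\{\tau\le\Gamma\}\le\alpha$, and apply (4) with $\Gamma\equiv n$. The worst-case delay is at least the average delay, so the same bound follows.

**Step 3: Channels without (V).** Suppose that, along a subsequence, feasible policies with $\mathrm{KL}\le\delta$ have $\mathrm{ADD}=o(\sqrt n)$. Fix a small $\eta>0$ and let $n'=\lceil\eta n\rceil$. The uniform prior on $\{1,\dots,n'\}$ is at most a constant times $\pi$. Under that prior, the delay is therefore $o(\sqrt n)$ and the probability of $\{\tau\le\Gamma\}$ vanishes.

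Taking $y$ arbitrarily small in (8) gives $\mathbb P_\infty\{A_{n'}\ge M\sqrt{n'}\}\to1$ for every $M$. Let
$$E=\Big\{\sum_{t\le n'}\xi_0(Z_t)\ge\sqrt{\chi_0n'/\eta}\Big\}.$$
Under $\mathbb P_\infty$, the sum differs from $\chi_0A_{n'}$ by a centered variable of variance $O(n')$. Hence $\mathbb P_\infty(E)\to1$, while $\mathbb P^0_\infty(E)\le\eta$ by Chebyshev's inequality. It follows that $\liminf\mathbb P(E)\ge e^{-\eta}$ and $\mathbb P^0(E)\le2\eta$. For small $\eta$, this contradicts (2). $\blacksquare$

### B. The Time Needed to Confirm the Change

Let $\Delta\triangleq(\tau-\Gamma)^+$ and $B\triangleq\sum_{t>\Gamma}X_t$. The next lemma is a change-of-measure argument in the style of Lai [19].

**Lemma VI.4.** *Fix $\varepsilon>0$. If $\mathrm{PFA}\le\alpha$, and $m,T\ge0$ satisfy $Dm+dT\le(1-\varepsilon)L$, then $\mathbb P\{\Delta\le T,\ B\le m\}\to0$.*

*Proof.* The variable $S=\sum_{t>\Gamma}\ln\ell_t$ is the sum of the first $B$ terms of a bounded i.i.d. sequence with mean $D$. By Kolmogorov's inequality,
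$$\mathbb P\{B\le m,\ S>Dm+\varepsilon L/3\}=O(m/L^2)\to0 .$$
Also $\mathbb P\{d\Gamma>\varepsilon L/3\}\to0$. For $dk\le\varepsilon L/3$, change of measure and (3) give
$$\begin{aligned}\mathbb P_k\{\tau\le k+T,\ S\le Dm+\varepsilon L/3\}&\le e^{Dm+\varepsilon L/3}\,\mathbb P_\infty\{\tau\le k+T\}\\&\le e^{Dm+\varepsilon L/3}\,\alpha e^{d(k+T)}\le e^{-\varepsilon L/3}.\qquad\blacksquare\end{aligned}$$

**Theorem VI.5 (Confirmation Converse).** *Assume (H) and the conditions of Lemma VI.4. Suppose that $T\ge n^{1/3}$ and $m\ge q\sqrt T$ for a fixed $q>0$. Then*
$$\liminf\frac{\mathrm{ADD}}T\ge1-\frac{\beta_1}{\sqrt3\,q}.$$

*Proof.* Every post-change probe has $t-\Gamma\le\Delta$, so the statistic in (5) is at least $(B/\sqrt T)(1-\Delta/T)^+$. By Lemma VI.4, it is at least $q(1-\Delta/T)^+$ with probability tending to one. Taking $M=q$ in (5) gives
$$\limsup q\,\mathbb E(1-\Delta/T)^+\le\beta_1/\sqrt3 .$$
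The claim follows from $\mathbb E(1-\Delta/T)^+\ge1-\mathrm{ADD}/T$. $\blacksquare$

*Proof of the lower bounds in Theorems V.2 and V.3.* Theorem VI.3 gives all the bounds of order $\sqrt n$, including their constants. For the others, let $q_0=\sqrt3\beta_1/2$, for which the bound in Theorem VI.5 equals $1/3$. Recall that $d\sim1/n$.

For (b), take $m=(1-2\varepsilon)L/D$ and $T=m^2/q_0^2$. Then $dT=o(L)$, and
$$\mathrm{ADD}\ge(1-o(1))\frac T3=(1-o(1))\,\frac49\cdot\frac{\chi_1m^2}{2\delta}.$$
Let $\varepsilon\to0$.

For (c), take $m=\varepsilon L/D$ and $T=(1-2\varepsilon)L/d$. Then $m/\sqrt T\to\infty$, so $q$ can be arbitrarily large. Again let $\varepsilon\to0$.

For (7), the term $\sqrt n$ dominates when $L\le n^{1/4}$. Otherwise take $q=q_0$, $m=L/(3D)$ and $T=\min\{m^2/q_0^2,L/(3d)\}$. $\blacksquare$

**Remark VI.6.** Suppose that Alice probes with a constant probability $\beta$ until she stops, as in [1], and that (H) holds. If $\beta\sqrt n\to b>0$ along a subsequence, then $A_\Gamma/\sqrt n$ converges in law to $b$ times a standard exponential variable. So (4) forces $\limsup\beta\sqrt n\le\beta_0$. The information bound [1, Lemma VI.1] gives $(d+D\beta)\mathrm{ADD}\ge L-d/\rho$. Hence
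$$\mathrm{ADD}\ge(1-o(1))\,\frac LD\sqrt{\frac{\chi_0n}{2\delta}} .$$
In regime (a), this exceeds the optimum by the unbounded factor $L/(\kappa D)$.

## VII. Achievability Schemes and Their Asymptotics

### A. The Search Policy

In Sections VII-A to VII-C, assume $L=o(n^{1/4})$. Fix an integer $K\ge1$ and numbers $0<\eta<1$ and $\omega>0$. Put
$$\bar w=\omega\sqrt n,\qquad h=L+\ln n,\qquad m=\lceil2h/D\rceil,\qquad p_i=\mathsf P_0\{N\ge i\}.$$
Then $m\to\infty$ and $m^2=o(\bar w)$.

Divide time into *frames* of $m$ consecutive cells, where cell $i$ has length
$$w_i=\Big\lceil\bar w\Big(p_i+\frac\eta{i^2}+\frac\eta m\Big)\Big\rceil .$$
The main term makes the length of a cell proportional to the probability that it is used. This keeps the mean probing intensity nearly flat, even though the probes come in clusters. The frame length $w=\sum_iw_i$ and the cell lengths satisfy
$$\nu-o(1)\le\frac w{\bar w}\le\nu+3\eta+o(1),\qquad\sum_i\frac{p_i}{w_i}\le\frac C{\eta\bar w},\qquad\sum_i\frac1{w_i}\le\frac{m^2}{\eta\bar w}\to0.\tag{9}$$

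**Definition VII.1 (Search Policy).** At the start of each frame, Alice holds a counter in $\{0,\dots,K\}$.

1. If the counter is positive, the frame is idle and the counter decreases by one.
2. If the counter is zero, she tosses a fair coin. On tails, the frame is idle and the counter stays at zero. On heads, the frame is *active*.
3. In an active frame, she sends one pulse in each of the cells $1,2,\dots$ and computes the likelihood ratios $\Lambda_i$ of that frame's probe outputs. She ends the test after cell $N\wedge m$.
4. If $N>m$ and $\Lambda_m\ge e^h$, she raises an alarm and stops in the first slot of the next frame. Otherwise she sets the counter to $\lceil K(1-\Lambda_{N\wedge m})^+\rceil$.

The *free-running* policy ignores alarms and always resets the counter in this way. With no change, its counter is a Markov chain. Alice draws her initial counter from the stationary law of this chain.

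From any state, the chain is at zero after $K$ steps with probability at least $2^{-K}$. Its stationary law is therefore unique. After $l$ steps, its total variation distance from stationarity is at most
$$\epsilon_l\triangleq(1-2^{-K})^{\lfloor l/K\rfloor}.$$

With no change, the active frames of the free-running policy form a stationary renewal process. A gap has the form
$$H=1+\lceil K(1-\Lambda_N)\mathbb I\{N\le m\}\rceil+H',$$
where $H'$ is the number of tails before a head. For large $n$,
$$\mathsf E_0H\ge K\gamma_1,\qquad\mathsf E_0H^2\le K^2\,\mathsf E_0(1-\Lambda_N)^2+CK.\tag{10}$$
Each frame is active with probability $\phi=1/\mathsf E_0H\le1/(K\gamma_1)$.

### B. False Alarms and Delay

**Lemma VII.2.** *The search policy satisfies $\mathbb P\{\tau\le\Gamma\}\le\alpha$ and $\mathbb P_\infty\{\tau\le n\}\le\alpha$. For large $n$,*
$$\sup_k\mathbb E_k(\tau-k)^+\le w\Big(\frac{K\gamma_2}{2\gamma_1}+C\Big).$$

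*Proof.* A pre-change frame raises an alarm with probability at most $e^{-h}=\alpha/n$. A union bound gives $\mathbb P_\infty\{\tau\le k\}\le k\alpha/n$, and both false-alarm claims follow.

Let $j_0$ be the frame containing slot $k+1$. It suffices to bound the time until the first alarm of the free-running policy in a later frame. Let $j_1$ be the first active frame after $j_0$.

The counter is stationary at the start of frame $j_0$. If that frame is idle, $j_1$ is the same as it would be with no change. If it is active, $j_1-j_0$ has conditional mean at most $K+2$. The formula for the stationary forward recurrence time and (10) give
$$\mathbb E_k(j_1-j_0)\le\frac{\mathsf E_0[H(H+1)]}{2\,\mathsf E_0H}+\phi(K+2)\le\frac{K\,\mathsf E_0(1-\Lambda_N)^2}{2\gamma_1}+C .$$

From frame $j_1$ on, the tests are i.i.d. under $\mathsf P_1$. By the law of large numbers, each raises an alarm with probability
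$$\mathsf P_1\{N>m,\ \Lambda_m\ge e^h\}\to\mathsf P_1\{N=\infty\}=\gamma_1 .$$
The gap that follows a failed test satisfies
$$\mathsf E_1[H;\text{failure}]\le K\,\mathsf E_1[1-\Lambda_N;N<\infty]+3=K\,\mathsf E_0[\Lambda_N(1-\Lambda_N)]+3 .$$
By Wald's identity, the mean number of frames from $j_1$ to the alarm is at most $K\,\mathsf E_0[\Lambda_N(1-\Lambda_N)]/\gamma_1+C$ for large $n$. Add the two bounds and use $(1-x)^2+2x(1-x)=1-x^2$. $\blacksquare$

### C. Covertness

Let $\mathcal G$ consist of the initial counter, the coin tosses and the sequence of probe outputs. It determines $\tau$ and which cells contain pulses. It does not include the positions of the pulses.

The policy uses a cell only through its probe output. Given $\Gamma$ and $\mathcal G$, Eve's outputs in different cells are therefore independent, and unused cells have the innocent law. By Lemma IV.4(b), for any set $\mathcal S$ of cells,
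$$\mathbb E_k\,\mathbb D\big(\mathbb P_{Z_{\mathcal S}|\mathcal G,\Gamma=k}\,\big\|\,\mathbb P^0_{Z_{\mathcal S}|\Gamma=k}\big)\le C\sum_{(j,i)\in\mathcal S}\frac{\mathbb P_k\{\text{cell $i$ of frame $j$ is used}\}}{w_i}.\tag{11}$$

**Lemma VII.3.** *Uniformly in $k$,*
$$\mathrm{KL}_k\le\frac kn\Big(\frac{\chi_0}{2(\omega K\gamma_1)^2}+o(1)\Big)+o(1).\tag{12}$$
*Moreover,*
$$\mathbb E\,\mathbb D\big(\mathbb P_{\boldsymbol Z|\mathcal G,\Gamma}\,\big\|\,\mathbb P^0_{\boldsymbol Z|\Gamma}\big)\le\frac C{\eta\omega^2}+o(1).\tag{13}$$

*Proof.* Work under $\mathbb P_k$, with $j_0$ as above. At most $k/w$ frames precede $j_0$, and in each of them cell $i$ is used with probability at most $p_i$. From frame $j_0$ on, the mean number of active frames is at most $C$. Thus (9) and (11) give (13) after averaging over $k$.

For (12), let $a_{ji}$ be the indicator that cell $i$ of frame $j$ is used. Let $u_{ji}$ be its conditional mean given Eve's outputs in all earlier cells. By the chain rule, $\mathrm{KL}_k$ is the sum of the expected costs in Lemma IV.4(a), with $u=u_{ji}$. Note that $\mathbb E_ku_{ji}^2\le\mathbb E_ka_{ji}$.

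**Step 1: Boundary frames.** Fix integers $l$ and $i_0$. By (9), the frames from $j_0$ on cost $o(1)$ in total. So do the pre-change frames among the first $l$.

**Step 2: Late cells.** Let $l<j<j_0$. The cells with $i>i_0$ satisfy
$$\sum_{i>i_0}\frac{\mathbb E_ku_{ji}^2}{w_i}\le\frac1{\eta\bar w}\sum_{i>i_0}i^2\lambda^{i-1}.$$

**Step 3: Early cells.** Let $l<j<j_0$ and $i\le i_0$. Let $\mathcal H$ be the complete history up to the start of frame $j-l$, including the counter. Let $Z'$ be Eve's outputs from that time to the start of cell $(j,i)$. Jensen's and Pinsker's inequalities give
$$\mathbb E_ku_{ji}^2\le\mathbb E_k\big(\mathbb E_k[a_{ji}\mid\mathcal H,Z']\big)^2\le\mathbb E_k\big(\mathbb E_k[a_{ji}\mid\mathcal H]\big)^2+\tfrac12I(a_{ji};Z'\mid\mathcal H).$$
Stopping can only remove pulses, so the mixing bound gives $\mathbb E_k[a_{ji}\mid\mathcal H]\le p_i(\phi+\epsilon_l)$.

The indicator $a_{ji}$ is a function of $\mathcal G$, and $Z'$ is independent of $\mathcal H$ given $\mathcal G$. The mutual information is therefore at most the left side of (11) for the cells of $Z'$. By (9), it is at most $C(l+1)/(\eta\bar w)=o(1)$. Since $w_i\ge\bar w\max\{p_i,\eta/i_0^2\}$,
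$$\sum_{i\le i_0}\frac{\mathbb E_ku_{ji}^2}{w_i}\le\frac{\nu(\phi+\epsilon_l)^2+o(1)}{\bar w}.$$

**Step 4: Summation.** We have $\min_iw_i\to\infty$, and $l$ and $i_0$ can be taken arbitrarily large. By Lemma IV.4(a), each frame not covered by Step 1 costs at most $\chi_0(\nu\phi^2+o(1))/(2\bar w)$. There are at most $k/w\le(1+o(1))k/(\nu\bar w)$ such frames. Substituting $\bar w^2=\omega^2n$ and $\phi\le1/(K\gamma_1)$ proves (12). $\blacksquare$

*Proof of the upper bounds in Theorems V.2(a) and V.3.* Fix $0<\delta'<\delta$, and choose
$$\omega=\frac1{K\gamma_1}\sqrt{\frac{\chi_0}{2\delta'}} .$$
By (12), both $\mathrm{KL}^+$ and $\max_{k\le n}\mathrm{KL}_k$ are at most $\delta'+o(1)$. By Lemma VII.2 and (9), the false-alarm constraints hold, and
$$\limsup\frac{\sup_k\mathbb E_k(\tau-k)^+}{\sqrt n}\le(\nu+3\eta)\Big(\frac{\gamma_2}{2\gamma_1^2}+\frac CK\Big)\sqrt{\frac{\chi_0}{2\delta'}} .$$
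Let $K\to\infty$, $\eta\to0$ and $\delta'\to\delta$. $\blacksquare$

### D. A Separate Confirmation Stage

Now let $L\ge n^{1/4}$. Fix $\varepsilon,s,\omega>0$ and an integer $J\ge1$. Put
$$m'=\frac{(1+\varepsilon)L}D,\qquad T=\Big\lceil\frac{\chi_1m'^2}s\Big\rceil,\qquad b=\frac{m'}T,\qquad f_j=\frac{2(J+1-j)}{J(J+1)}\quad(1\le j\le J).$$
Then $b\to0$ and $\chi_1b^2T\le s$. The triangular law $f$ matches the weights in (5), and
$$\sum_jjf_j=\frac{J+2}3,\qquad\frac1J\le\|f\|_2^2\le\frac4{3J}.$$

**Definition VII.4 (Two-Stage Policy).**

1. Alice runs the search policy with $K=1$, $\eta=1/2$, parameter $\omega$ and false-alarm level $n^{-2}$. Let $\tau_0$ be the time at which it would stop.
2. Starting at slot $\tau_0$, she marks $J$ consecutive windows of length $T$ and draws an index $\jmath$ from $f$. She probes independently with probability $b$ in each slot of window $\jmath$, and sends no other probes.
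3. She stops after that window if the likelihood ratio of its probe outputs is at least $2/\alpha$.
4. In any case, she stops by the deadline $t^*=\lceil\ln(2/\alpha)/d\rceil$.

**Lemma VII.5.** *The two-stage policy satisfies $\mathrm{PFA}\le\alpha$,*
$$\mathrm{ADD}\le C\omega\sqrt n+\frac{J+2}3\,T+o(L^2),$$
$$\mathrm{KL}^+\le\frac C{\omega^2}+\frac s2\big(\|f\|_2^2+2s\,\mathbb I\{J>1\}\big)+o(1).$$

*Proof.* The deadline and the likelihood ratio test each contribute at most $\alpha/2$ to the PFA.

By Lemma VII.2, $\mathbb E(\tau_0-\Gamma)^+\le C\omega\sqrt n$ and $\mathbb P\{\tau_0\le\Gamma\}\le n^{-2}$. On $\{\tau_0>\Gamma\}$, Chernoff's bound shows that, for every $x>0$, the test fails with probability at most
$$(2/\alpha)^x\exp\big(-m'(1-\mathsf E_1\Lambda_1^{-x})\big).$$
Since $1-\mathsf E_1\Lambda_1^{-x}=xD+O(x^2)$, a small fixed $x$ makes this $e^{-\Omega(L)}$. The two exceptional events add at most $(n^{-2}+e^{-\Omega(L)})t^*=o(L^2)$ to the delay. This proves the delay bound.

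For covertness we may remove the deadline. Given $\Gamma$, it only replaces the later outputs by innocent ones, which cannot increase relative entropy. By convexity, we may also reveal $\mathcal G$, and hence $\tau_0$, to Eve. The two stages are then conditionally independent, and (13) bounds the cost of the first.

On $\{\tau_0\le\Gamma\}$, the second stage costs at most $Cb^2T=O(1)$, which contributes $o(1)$ on average.

On $\{\tau_0>\Gamma\}$, let $\hat f^{(t)}$ be Eve's posterior for $\jmath$ before slot $t$, and let $\hat f$ be her final posterior. From her point of view, a slot $t$ of window $j$ contains a probe with probability $b\hat f_j^{(t)}$. Jensen's inequality gives $\mathbb E(\hat f^{(t)}_j)^2\le\mathbb E\hat f_j^2$. By the chain rule and Lemma IV.4(a) with $w=1$, the cost is at most
$$(1+o(1))\frac{\chi_1b^2T}2\,\mathbb E\|\hat f\|_2^2\le(1+o(1))\frac s2\big(\|f\|_2^2+\mathbb E\|\hat f-f\|_2^2\big).$$
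The last expectation vanishes if $J=1$. In general, conditionally on $(\mathcal G,\Gamma)$, Pinsker's inequality bounds it by $2I(\jmath;\boldsymbol Z)\le2\chi_1b^2T\le2s$. $\blacksquare$

*Proof of the remaining upper bounds in Theorem V.2.* Let $s_J>0$ solve
$$s\big(\|f\|_2^2+2s\,\mathbb I\{J>1\}\big)=2\delta .$$
For any $s<s_J$ and a large fixed $\omega$, the two-stage policy is feasible for large $n$.

This gives $\mathrm{ADD}^+=O(L^2)$ for $L\ge n^{1/4}$. Since $\mathrm{ADD}^+$ is nondecreasing in $L$, it also gives $\mathrm{ADD}^+=O(\sqrt n)$ for $L\le n^{1/4}$. Together with (6), these prove the upper bounds in (7) and (c).

In regime (b), $\sqrt n=o(L^2)$. Letting $s\to s_J$ and $\varepsilon\to0$ gives
$$\limsup\ \mathrm{ADD}^+\Big/\frac{\chi_1L^2}{2\delta D^2}\le\frac{J+2}3\cdot\frac{2\delta}{s_J}.$$
For $J=1$, the right side equals $1$. For every $J$ we have $s_J\le2\delta J$, so the right side is at most
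$$\frac{J+2}3\Big(\frac4{3J}+4\delta J\Big).$$
For $\delta\le1$, the choice $J=\lceil\delta^{-1/3}\rceil$ makes this at most $\frac49+C\delta^{1/3}$. For $\delta>1$, the choice $J=1$ suffices.

All upper bounds pass to $\mathrm{ADD}^\star$ by (6). $\blacksquare$

## VIII. Numerical Example

Let $P^1_0=\mathrm{Ber}(p)$ and $P^1_1=\mathrm{Ber}(1-p)$, with $0<p<1/2$. The log-likelihood ratio is a simple random walk, so $\Lambda_N=p/(1-p)$ and $\nu=1/(1-2p)$. Hence
$$\kappa=\frac1{2(1-2p)^2}.$$
As $p\to0$, $\kappa$ tends to $1/2$. This corresponds to waiting half of the gap between evenly spaced, error-free probes.

The example of [1] has $p=0.2$ and $\delta=1/24$. Eve's channel is
$$Q^0_0=\mathrm{Ber}(0.4),\quad Q^1_0=\mathrm{Ber}(0.6),\quad Q^0_1=\mathrm{Ber}(0.3),\quad Q^1_1=\mathrm{Ber}(0.7).$$
Condition (V) holds, $\chi_0=1/6$, and $\kappa=25/18$. For $\alpha\to0$ with $|\ln\alpha|=o(\rho^{-1/4})$, Theorem V.2 gives
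$$\mathrm{ADD}^\star\sim\frac{25\sqrt2}{18}\,\rho^{-1/2}\approx1.96\,\rho^{-1/2}.$$
In the same limit, waiting has delay asymptotic to $|\ln\alpha|/\rho$. By Remark VI.6, every covert policy with a constant sensing probability has delay at least $(1.70-o(1))\,|\ln\alpha|\,\rho^{-1/2}$.
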